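# On What the A Posteriori Weighted Least Squares Index for HMMs Estimates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ford and Moore proposed learning the state levels of a hidden Markov model (HMM) by minimizing the squared error of each state, weighted by its filtered probability. We ask what this index actually estimates. We assume distinct levels, a known positive transition matrix, and white Gaussian noise of known variance. For sufficiently slow chains, at any fixed noise level, every global minimizer pairs the most frequently observed levels with the shortest-lived states. In particular, the two levels of an asymmetric binary chain are exchanged. For a fixed binary chain the exchange persists as the noise vanishes, if its two switching probabilities are unequal and at most 1/(1+e²). For any fixed chain and levels, the true levels are a stationary point at only finitely many noise variances. At all other variances the exact-gradient recursive scheme almost surely fails to converge to them. Doubling one term of the index gives Stein's risk estimate, which removes both defects and yields a locally convergent recursion.**

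***Index Terms*—Consistency, hidden Markov model, least squares, recursive estimation.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $A,\ p$ | Transition matrix, stationary distribution. |
| $g,\ \theta$ | True levels, trial levels. |
| $g^\tau$ | True levels relabeled by the permutation $\tau$. |
| $q_k,\ \hat X_k$ | Predicted and filtered state probabilities. |
| $M,\ W$ | Mean square error, mean posterior variance. |
| $V_\alpha$ | Cost indices. |
| $\Delta$ | Smallest gap between true levels, in noise units. |
| $\phi$ | Standard normal density. |
| $c,\ C$ | Positive constants that may change between occurrences. |

## I. INTRODUCTION

A finite-state Markov chain observed in additive noise is a standard model in communications and biological signal processing. Often its transition probabilities are known, while its levels must be learned on line. Schemes for this task have been built on the Kullback–Leibler measure [2] and on one-step prediction errors [3]. For recursive maximum likelihood there is now a detailed convergence theory [4].

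Ford and Moore [1] took a different route. The indicator vector $X$ of a state has idempotent entries, so $(y-\theta'X)^2=\sum_iX^i(y-\theta_i)^2$. Substituting filtered probabilities on the right gives their *a posteriori weighted index* [1, Sec. IV-B],

$$V_1(\theta)=E\sum_i\hat X_k^i(\theta)\,(y_k-\theta_i)^2. \tag{1.1}$$

They derived a recursive prediction error (RPE) scheme for it, argued that the scheme approaches the stationary points of the index, and reported it to be consistent. The location of the minimizers of (1.1) does not seem to have been examined.

The main contributions of this paper are as follows. They hold for distinct levels, a known positive transition matrix, and known Gaussian noise.

1. For slow chains with exit rates $\lambda_i$, the global minimizers approach the labelings $\tau$ that maximize $\sum_ip_i\lambda_{\tau(i)}$. This rule depends on neither the levels nor the noise variance. The true labeling can be the worst of all $N!$ (Theorem 1).
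2. For a fixed chain in weak noise, the labeling minimizes a second explicit cost. For two states this gives the threshold $1/(1+e^2)\approx0.119$ (Theorem 2).
3. The true levels are a stationary point at only finitely many noise variances. Such exceptional variances can occur (Theorem 3).
4. Outside those variances, the exact-gradient RPE scheme almost surely does not converge to the true levels. A corrected scheme converges locally, with probability tending to one as its initial gain is reduced (Theorem 4).

Some ingredients are known. Lemma 1 is an application of Stein's identity [5]. The corrected index is Stein's unbiased risk estimate, or equivalently the Hyvärinen score [6], [7]. It is written in terms of the posterior variance in [8, Remark 2] and is used to compare state-space models in [9]. For independent equiprobable states, (1.1) is the objective of equilibrium K-means [10], where no labeling question arises.

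The closest results to Theorem 1 are the $\epsilon\log(1/\epsilon)$ error formulas of Khasminskii and Zeitouni [11] and Golubev [12] for the correctly specified filter. For that filter, the actual error and the mean posterior variance coincide. We compute the two separately for a mislabeled filter, find that they depend on different transition rates, and then minimize over all trial levels.

Section II sets up the model and the indices. Section III locates the global minimizers. Section IV treats stationary points and recursive schemes, and Section V concludes.

## II. PROBLEM FORMULATION

In this section we place (1.1) in a one-parameter family of indices and record the regularity needed later.

### A. Signal Model and Filter

Let $(X_k)_{k\in\mathbb Z}$ be a stationary Markov chain on $\{1,\dots,N\}$, $N\ge2$, with all $A_{ij}>0$. We observe

$$y_k=g_{X_k}+\sigma w_k,$$

where the $g_i$ are distinct and the $w_k$ are i.i.d. standard normal, independent of the chain. Formulas are written in noise units. That is, we divide observations and levels by $\sigma$ and then take $\sigma=1$.

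For trial levels $\theta\in\mathbb R^N$ the filter is

$$\hat X_k=F(q_k,\theta,y_k),\qquad q_{k+1}=A'\hat X_k,\qquad F_i(q,\theta,y)=\frac{q^i\phi(y-\theta_i)}{\sum_jq^j\phi(y-\theta_j)}. \tag{2.1}$$

The vectors $q_k$ lie in the set $\mathcal K$ of probability vectors with all entries at least $\min A_{ij}$.

In Hilbert's projective metric, $q\mapsto F$ is an isometry, and $A'$ contracts by a factor $\rho<1$ depending only on $A$ [13]. Hence (2.1) has a unique stationary solution, which we use unless stated otherwise. The infinitesimal form of the contraction gives

$$\left|\partial\log\hat X_0^i/\partial\theta_j\right|\le\sum_{k\ge0}\rho^k|y_{-k}-\theta_j|. \tag{2.2}$$

For a permutation $\tau$, define the *labeling* $g^\tau$ by $g^\tau_{\tau(i)}=g_i$. It gives the level of true state $i$ to model state $\tau(i)$. Since $A$ is known and held fixed, a labeling describes a different model unless $\tau$ preserves $A$.

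Near $g^\tau$ we write $\theta_{\tau(i)}=g_i+u_i$ and renumber the model states. The filter then has levels $g+u$ and transition matrix $B_{ij}=A_{\tau(i)\tau(j)}$. In this numbering, $\delta_k=1-\hat X_k^{X_k}$ is the filtered mass on wrong states.

### B. A Family of Indices

Put $m_k=\theta'\hat X_k$ and $v_k=\sum_i\hat X_k^i(\theta_i-m_k)^2$. Define

$$\ell_\alpha=(y_k-m_k)^2+\alpha v_k,\qquad V_\alpha(\theta)=E\ell_\alpha .$$

The choice $\alpha=1$ gives (1.1). All these indices agree when $\hat X_k$ is an indicator vector, so idempotence alone does not select $\alpha$. Let

$$M(\theta)=E(m_0-g_{X_0})^2,\qquad W(\theta)=Ev_0,$$

and let $f_\theta(y)=\sum_iq_0^i\phi(y-\theta_i)$ be the predictive density.

*Lemma 1:* For every $\theta$,

$$V_\alpha(\theta)=1+M(\theta)-(2-\alpha)W(\theta), \tag{2.3}$$

$$V_2(\theta)-V_2(g)=E\big(m_0(\theta)-m_0(g)\big)^2, \tag{2.4}$$

$$V_1(\theta)=\text{const}+E\Big[\partial_y\log f_\theta(y_0)-\partial_y\log\sqrt{f_g}\,(y_0)\Big]^2. \tag{2.5}$$

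Moreover, $V_1(g)=1$.

*Proof:* We have $\partial m_0/\partial y_0=v_0$, so Gaussian integration by parts gives $E[w_0m_0]=W$. Expanding $(w_0+g_{X_0}-m_0)^2$ yields (2.3).

Since $m_0(g)$ is the conditional mean of $g_{X_0}$ given the observations up to time 0, we obtain (2.4) and $M(g)=W(g)$. The latter gives $V_1(g)=1$.

By (2.3), $V_1=\frac34+E(m_0-g_{X_0}-\frac12w_0)^2$. The conditional mean of $g_{X_0}+\frac12w_0$ is $\frac12(y_0+m_0(g))$. Now (2.5) follows from $m_0(\theta)-y_0=\partial_y\log f_\theta(y_0)$. ∎

*Remarks:*

1. By (2.5), the index (1.1) fits the logarithmic derivative of the *square root* of the true predictive density. Indeed $\ell_1=1+f_\theta''/f_\theta$, and the square root is the familiar optimizer in the Donsker–Varadhan formula [14].
2. By (2.3), an index with $\alpha<2$ rewards a filter for reporting uncertainty.

### C. Regularity

The next argument follows the complex contraction method of Han and Marcus [15].

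*Lemma 2:* Let $\theta^*\in\mathbb R^N$ have distinct entries. There are $\eta>0$, $\rho<1$ and $C$ with the following property. Run (2.1) from any point of $\mathcal K$, using at step $k$ complex levels within $\eta$ of $\theta^*$ and an observation within $\eta$ of the real axis. Then the output is holomorphic in these inputs and bounded by $C$. Two such runs whose inputs agree over the last $n$ steps have outputs within $C\rho^n$.

*Proof:* The map $F$ is holomorphic and bounded on a complex neighborhood, of uniform width, of $\mathcal K\times\{\theta^*\}\times\mathbb R$. For bounded $y$ this follows by compactness. For large $|y|$, divide by the term of the nearest extreme level; all other terms are then $O(e^{-c|y|})$. Cauchy's estimates bound the first two derivatives of $F$ on a smaller neighborhood.

By the real contraction, there is an $n_1$ such that, for levels $\theta^*$ and real observations, the $n_1$-step map of $q$ has derivative of norm at most $1/4$ on $\mathcal K$. Here derivatives are taken within the hyperplane $\sum q^i=1$. For small $\eta$ the norm is therefore at most $1/2$ on a fixed convex complex neighborhood of $\mathcal K$.

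Perturbing the inputs moves this map by $O(\eta)$. After decreasing $\eta$, every run thus stays within $O(\eta)$ of $\mathcal K$, inside the region of contraction. The claims follow. ∎

Taking uniform limits, the stationary filter is bounded and holomorphic in $(\theta,g)$ near any real pair for which $\theta$ has distinct entries. There $V_\alpha$ is real analytic and may be differentiated under the expectation.

## III. GLOBAL MINIMIZERS

We first slow the chain at a fixed noise level, and then remove the noise from a fixed chain.

### A. Slowly Switching Chains

Fix $g$ and $\sigma$. Let $A=I+\epsilon Q$, where $Q$ is a generator with positive off-diagonal entries. Its exit rates are $\lambda_i=-Q_{ii}$, and $p$ does not depend on $\epsilon$. Put $L=\log(1/\epsilon)$.

*Theorem 1:* Fix $0<\alpha<2$. As $\epsilon\to0$,

$$V_\alpha(g^\tau)=1+2\epsilon L\Big[\sum_ip_i\lambda_i-(2-\alpha)\sum_ip_i\lambda_{\tau(i)}+o(1)\Big]. \tag{3.1}$$

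For small $\epsilon$, $V_\alpha$ attains its minimum over $\mathbb R^N$. Every minimizer lies within $o(\sqrt{\epsilon L})$ of a labeling $g^\tau$ for which $\tau$ maximizes $\sum_ip_i\lambda_{\tau(i)}$.

The proof uses three lemmas. The first excludes points far from every labeling.

*Lemma 3:* Let $\alpha>0$ and $\epsilon_n\to0$. If $\limsup V_\alpha(\theta^n)\le1$, then the distance from $\theta^n$ to the set of labelings tends to zero.

*Proof:* Pass to any subsequence along which $\theta^n\to\theta\in[-\infty,\infty]^N$ and the stationary processes $(X_k,w_k,\hat X_k)_{k\ge0}$ converge in law. It suffices to show that $\theta$ is a labeling. Let $\mathcal I$ index the finite entries of $\theta$.

Since $V_1\le\max(1,1/\alpha)V_\alpha$, the quantity $E\sum_i\hat X_0^i(\theta_i^n)^2$ is bounded. Hence $E\hat X_0^i|\theta_i^n|\to0$ for $i\notin\mathcal I$. The limiting $\hat X_k$ is therefore supported on $\mathcal I$, and $m_k$ converges jointly in law to $\sum_{i\in\mathcal I}\hat X_k^i\theta_i$.

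In the limit, $X_k=X_0$, and $(w_k)_{k\ge1}$ is independent of $(X_0,\hat X_0)$. For $i,j\in\mathcal I$, the identities

$$\hat X_k^iq_k^j\phi(y_k-\theta_j)=\hat X_k^jq_k^i\phi(y_k-\theta_i)$$

pass to the limit with $q_k=\hat X_{k-1}$. Summing over $j$ shows that the limit obeys (2.1) on $\mathcal I$ with $A=I$.

Suppose $\theta_i\ne\theta_j$. On $\{\hat X_0^i\hat X_0^j>0\}$, the variable $\log(\hat X_k^i/\hat X_k^j)$ is conditionally Gaussian with variance $k(\theta_i-\theta_j)^2$. Off this event the product stays zero. Thus $\hat X_k^i\hat X_k^j\to0$ in probability, and by stationarity the product vanishes a.s.

It follows that $m_1=m_0\in\{\theta_i:i\in\mathcal I\}$. Fatou's lemma gives

$$1\ge E(y_1-m_1)^2=1+E(g_{X_0}-m_0)^2.$$

So each of the $N$ true levels is an entry of $\theta$. ∎

From now on use the renumbering of Section II-A, and put $T=2\lceil L^2\rceil$.

*Lemma 4:* Let $\max|u_i|\le\Delta/16$ and let $\epsilon$ be small. Start the filter from any probability vector, and suppose the true state is constant during the next $n\ge T/2$ steps. Then the mean of $\delta_n$ over the noise in those steps is at most $C\epsilon^{3/4}$. For the stationary filter, $E\delta_0\le C\epsilon^{3/4}$.

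*Proof:* Call the true state $i$. For $j\ne i$ put $r_t^j=\hat X_t^j/\hat X_t^i$ and $\Lambda_t^j=\phi(y_t-\theta_j)/\phi(y_t-\theta_i)$. By (2.1),

$$r_t^j\le\frac{\Lambda_t^j}{B_{ii}}\Big[r_{t-1}^j+C\epsilon\Big(1+\sum_{l\ne i}r_{t-1}^l\Big)\Big].$$

With $D=\theta_j-\theta_i$ we have $|u_i|\le|D|/14$, so

$$E(\Lambda_t^j)^{3/4}=\exp\big[-\tfrac34(Du_i+D^2/8)\big]\le1-c .$$

Let $R_t=\sum_{j\ne i}(r_t^j)^{3/4}$. Subadditivity of $x^{3/4}$ gives $ER_t\le(1-c)ER_{t-1}+C\epsilon^{3/4}$. Also $ER_1\le C\epsilon^{-3/4}$, since $q_1^i\ge c\epsilon$. As $\delta_n\le R_n$, the first claim follows. The second follows because a jump within $T$ steps has probability $O(\epsilon T)$. ∎

The next lemma is the central estimate. The actual error depends on the true rates, whereas the reported variance depends on the assumed rates.

*Lemma 5:* Uniformly for $|u|\le\epsilon^{1/4}$,

$$M=\sum_ip_iu_i^2+(2+o(1))\,\epsilon L\sum_ip_i\lambda_i,\qquad W=(2+o(1))\,\epsilon L\sum_ip_i\lambda_{\tau(i)}.$$

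*Proof:* We evaluate both quantities at time $T$.

*Step 1: Reduction to $u=0$.* For a path $\xi=(\xi_0,\dots,\xi_T)$ define prior and posterior probabilities

$$\nu(\xi)=\hat X_0^{\xi_0}\prod_{t=1}^TB_{\xi_{t-1}\xi_t},\qquad\mu(\xi)\propto\nu(\xi)\prod_{t=1}^T\phi(y_t-g_{\xi_t}).$$

Let $\tilde X$ be the time-$T$ marginal of $\mu$, and put

$$\tilde\delta=1-\tilde X^{X_T},\qquad e=\sum_j\tilde X^j(g_j-g_{X_T}),\qquad d=\sum_j\tilde X^j(g_j-g_{X_T})^2 .$$

Outside an event of probability $o(\epsilon)$, we have $|w_t|\le L$ for $1\le t\le T$. Replacing $g$ by $g+u$ then changes each path weight by a factor $\exp O(\epsilon^{1/4}TL)=1+o(1)$. Hence $\hat X_T^j=(1+o(1))\tilde X^j$, and

$$m_T-g_{X_T}=u_{X_T}+e+o(1)\tilde\delta,\qquad v_T=(1+o(1))(d-e^2).$$

The second relation uses $v_T=\sum_{i<j}\hat X_T^i\hat X_T^j(\theta_i-\theta_j)^2$. Since $|e|\le C\tilde\delta$ and $c\tilde\delta\le d\le C\tilde\delta$, it suffices to prove

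$$Ee^2\sim2\epsilon L\sum_ip_i\lambda_i,\qquad Ed\sim2\epsilon L\sum_ip_i(\lambda_i+\lambda_{\tau(i)}). \tag{3.2}$$

*Step 2: The relevant true paths.* Two or more true jumps have probability $O(\epsilon^2T^2)$. By Lemma 4, the event $\delta_0>1/2$ has probability $O(\epsilon^{3/4})$. Given the history up to time 0, the mean of $\tilde\delta$ is $O(\epsilon^{3/4}+\epsilon T)$, again by Lemma 4. Both events therefore contribute $o(\epsilon)$ to (3.2).

Condition on $X_0=i$ and on a value of $\hat X_0$ with $\hat X_0^i\ge1/2$. All estimates below are uniform in this value. Let $x$ be the constant path at $i$. For $j\ne i$ and $1\le n\le T$, let $x^{j,n}$ stay at $i$ until time $T-n$ and spend the last $n$ steps at $j$. These paths have true probabilities $1-o(1)$ and $(1+o(1))\epsilon Q_{ij}$. Also,

$$\nu(x)\ge\tfrac13,\qquad\nu(x^{j,n})=(1+o(1))B_{ij}\,\nu(x).$$

Write $E_\xi$ for expectation when the true path is $\xi$. Bayes' formula gives, for any bounded function $\chi$ of the observations,

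$$\nu(\xi)E_\xi[\mu(\zeta)\chi]=\nu(\zeta)E_\zeta[\mu(\xi)\chi]. \tag{3.3}$$

For $0<s\le1$, the bound $\mu(\zeta)\le(\mu(\zeta)/\mu(\xi))^s$ gives

$$E_\xi\mu(\zeta)\le\Big(\frac{\nu(\zeta)}{\nu(\xi)}\Big)^s\exp\Big[-\frac{s(1-s)}2\sum_{t=1}^T(g_{\xi_t}-g_{\zeta_t})^2\Big]. \tag{3.4}$$

*Step 3: Detection delay.* Put $n_{ij}=2L/(g_i-g_j)^2$ and fix $0<\eta<1$. We claim that, uniformly in $n$ and with $c=c(\eta)$,

$$E_{x^{j,n}}[1-\mu(x)]\to0\qquad\text{for }n\le(1-\eta)n_{ij}, \tag{3.5}$$

$$E_{x^{j,n}}[1-\tilde X^j]\le C\epsilon^c\qquad\text{for }n\ge(1+\eta)n_{ij}. \tag{3.6}$$

For (3.5), divide all path weights by the likelihood of the true path. The weight of $x$ is at least $\frac13\exp[-(1-\eta)L-\sqrt{2L}\,|Z|]$ with $Z$ standard normal. It therefore exceeds $\epsilon^{1-\eta/2}$ with probability tending to one. The total weight of the nonconstant paths has mean $O(\epsilon T)$. For each other constant path, the square root of its weight has mean at most $e^{-cT}$. Markov's inequality proves (3.5).

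For (3.6), Lemma 4 covers $n\ge T/2$. For $n<T/2$, sum (3.4) over the paths that do not end at $j$:

- Paths with at least two jumps contribute $O(\epsilon T^2)$, using $s=1$.
- There are $O(T)$ paths with one jump. Each either avoids $j$ during the last $n$ steps or equals $j$ during the first $T-n\ge n$ steps. With $s=1/2$ they contribute $O(Te^{-n\Delta^2/8})$.
- Constant paths other than $x$ contribute $O(\epsilon^{-1/2}e^{-cT})$.
- The path $x$ contributes $O(\epsilon^{s[(1-s)(1+\eta)-1]})$, and this exponent is positive for small $s$.

This proves (3.6).

*Step 4: One true jump.* By (3.5), both $e^2$ and $d$ have mean $(g_i-g_j)^2+o(1)$ under $x^{j,n}$ when $n\le(1-\eta)n_{ij}$. By (3.6), their means sum to $o(1)$ over $n\ge(1+\eta)n_{ij}$. The remaining terms total $O(\eta L+1)$. Since $\eta$ is arbitrary, each sum over $n$ equals $(2+o(1))L$. True paths with one jump thus contribute $(2+o(1))\epsilon L\lambda_i$ to the conditional means of both $e^2$ and $d$.

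*Step 5: No true jump.* A path ending at $j\ne i$ either is some $x^{j,n}$, or has at least two jumps, or has at most one jump and avoids $i$. By (3.4), the last two classes have mean posterior mass $O(\epsilon^2T^2)$ under $x$. Hence (3.3) gives, for $0\le\chi\le1$,

$$E_x[\tilde X^j\chi]=(1+o(1))B_{ij}\sum_nE_{x^{j,n}}[\mu(x)\chi]+O(\epsilon^2T^2).$$

Apply (3.5) and (3.6), noting that $\mu(x)\le1-\tilde X^j$. With $\chi=1$ the sum is $(1+o(1))n_{ij}$. Therefore

$$E_xd=(2+o(1))L\sum_{j\ne i}B_{ij}=(2+o(1))\epsilon L\lambda_{\tau(i)}.$$

With $\chi=1-\tilde X^i\le1-\mu(x)$ the sum is $o(L)$. Therefore $E_xe^2\le CE_x(1-\tilde X^i)^2=o(\epsilon L)$.

Adding Steps 4 and 5 and averaging over $i$ proves (3.2). ∎

*Proof of Theorem 1:* By Lemma 5 and (2.3), for $|u|\le\epsilon^{1/4}$ the index equals the right side of (3.1) plus $\sum_ip_iu_i^2$. In particular $V_\alpha(g)=1+O(\epsilon L)$.

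By Lemma 3, for small $\epsilon$ every point of $\{V_\alpha\le V_\alpha(g)\}$ is within $\Delta/16$ of a labeling. The minimum is therefore attained. At any point of this set, Lemma 4 gives $V_\alpha=1+\sum_ip_iu_i^2+O(\epsilon^{3/4})$, so $|u|=O(\epsilon^{3/8})$. The expansion thus applies to every minimizer. Comparing with the best labeling completes the proof. ∎

*Remarks:*

1. By the rearrangement inequality, the limiting labeling is wrong whenever some pair of states has $p_i>p_j$ and $\lambda_i<\lambda_j$.
2. If the embedded jump chain is doubly stochastic, then $p_i\propto1/\lambda_i$. This includes every binary chain. If the rates are also distinct, the index exactly reverses the order of the dwell times, and the true labeling has the largest cost of all $N!$.
3. The same proof applies for $\alpha>2$, with "maximizes" replaced by "minimizes."
4. For $\tau$ the identity and $u=0$, Lemma 5 reduces to the Gaussian case of [12].

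### B. Weak Noise

Now fix $A$ and the physical levels, and let $\sigma\to0$, so that $\Delta\to\infty$. Let $\mathcal E$ be the set of ordered pairs $(i,j)$ with $|g_i-g_j|=\Delta$. With $\psi(t)=\sqrt t\,\log t$, define

$$\Gamma(\tau)=\sum_rp_r\sum_{(i,j)\in\mathcal E}A_{rj}\,\psi\!\left(\frac{A_{\tau(r)\tau(i)}}{A_{\tau(r)\tau(j)}}\right).$$

For the identity, the terms $(i,j)$ and $(j,i)$ cancel, so $\Gamma(\mathrm{id})=0$.

*Theorem 2:* As $\sigma\to0$,

$$V_1(g^\tau)=1+\frac{\sqrt{2\pi}}{\Delta}\,e^{-\Delta^2/8}\,[\Gamma(\tau)+o(1)]. \tag{3.7}$$

For small $\sigma$, $V_1$ attains its minimum over $\mathbb R^N$, and its minimizers approach the labelings that minimize $\Gamma$.

In particular, let $N=2$, with $a=A_{12}$, $b=A_{21}$ and $a\ne b$. If $a,b\le1/(1+e^2)$, the minimizers approach the exchanged levels. If $a,b\ge1/(1+e^2)$, they approach the true levels.

*Proof:* Suppose $V_1(\theta)\le V_1(g)=1$. Then $E\min_i(y_0-\theta_i)^2\le1$. By the triangle inequality in $L^2$, each $g_j$ is within $1+p_j^{-1/2}$ of an entry of $\theta$. For large $\Delta$, therefore, $\theta$ is a labeling plus a bounded $u$.

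On $|w_0|\le\Delta/4$ the nearest trial level is that of the true state. Hence

$$1\ge1+\sum_jp_ju_j^2-Ce^{-\Delta^2/64},$$

and we may restrict attention to $|u|\le\Delta^{-2}$. This also shows that the minimum is attained.

Subtracting the squared error of the true state inside (1.1) gives the exact formula

$$V_1=1+\sum_jp_ju_j^2+E\sum_j\sum_{i\ne j}A_{X_{-1}j}\,J_{ij}(q_0,u), \tag{3.8}$$

where

$$J_{ij}(q,u)=-2\int z\,F_i(q,\theta,y)\,\phi(y-g_j)\,dy,\qquad z=\tfrac12\big[(y-\theta_j)^2-(y-\theta_i)^2\big].$$

Change variables to $z$. With $D=|\theta_i-\theta_j|$ we have $|dy|=|dz|/D$, $F_i\le C\min(1,e^z)$, and

$$\phi(y-g_j)=\phi\big(\tfrac12|g_i-g_j|\big)\exp\Big[-\frac z2-\frac{z^2}{2D^2}+o(1)(1+|z|)\Big].$$

After removing the factor $\phi(\frac12|g_i-g_j|)/D$, the integrand is dominated by $C|z|e^{-|z|/3}$. Pairs outside $\mathcal E$ are thus negligible.

For $(i,j)\in\mathcal E$ no level lies between $g_i$ and $g_j$, so $F_i\to q^ie^z/(q^ie^z+q^j)$ at fixed $z$. Put $l=\log(q^i/q^j)$. Uniformly on $\mathcal K$,

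$$\frac{\Delta\,J_{ij}}{\phi(\Delta/2)}\to-2\int\frac{z\,e^{l/2}}{2\cosh((z+l)/2)}\,dz=2\pi\,\psi(q^i/q^j).$$

Finally, $\delta_{-1}\to0$ in probability, so $q_0$ approaches row $X_{-1}$ of $B$. Hence $V_1$ equals the right side of (3.7) plus $\sum_jp_ju_j^2$, uniformly for $|u|\le\Delta^{-2}$. This proves the general claims.

For $N=2$, substituting $p=(b,a)/(a+b)$ gives

$$\Gamma(\text{exchange})=\frac{a-b}{a+b}\left[\psi\Big(\frac a{1-a}\Big)-\psi\Big(\frac b{1-b}\Big)\right].$$

The function $\psi$ is strictly decreasing on $(0,e^{-2}]$ and strictly increasing on $[e^{-2},\infty)$, which gives the stated signs. ∎

*Remarks:*

1. The chain need not be very slow. Self-transition probabilities $0.90$ and $0.95$ already give the exchange for all small $\sigma$.
2. The uniform expansion also gives a local minimizer within $o(e^{-\Delta^2/16})$ of every labeling, including the true one. A well-initialized simulation in weak noise can therefore appear consistent.

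## IV. RECURSIVE PREDICTION ERROR SCHEMES

An RPE scheme is a local method, so it might converge to $g$ even when $g$ is not a global minimizer. We now rule this out at all but finitely many noise levels, and then correct the index.

### A. The Gradient at the True Levels

*Theorem 3:* Fix a positive transition matrix and distinct physical levels. There is a finite set $\Sigma\subset(0,\infty)$ such that, for every $\alpha\ne2$, $\nabla V_\alpha(g)=0$ if and only if $\sigma\in\Sigma$. The set $\Sigma$ can be nonempty.

*Proof:* Write the levels in noise units as $g=\kappa\bar g$, with $\kappa=1/\sigma$. Let $G(\kappa)=\nabla V_1(g)$. By (2.4), $\nabla V_2(g)=0$, so

$$G=-\nabla W(g),\qquad\nabla V_\alpha(g)=(2-\alpha)G.$$

By Lemma 2, $G$ is analytic on $(0,\infty)$. It suffices to show that $G\ne0$ for all small and all large $\kappa$.

*Small $\kappa$.* We have $W(t\bar g)=t^2E\sum_{i<j}\hat X_0^i\hat X_0^j(\bar g_i-\bar g_j)^2$. For $t,\kappa\le1$ the expectation is bounded below by a positive constant, and by (2.2) its derivative in $t$ is bounded. Thus

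$$-\bar g'G\ge c\kappa-C\kappa^2>0. \tag{4.1}$$

*Large $\kappa$.* Call a term negligible if it is $O(e^{-(1+c)\Delta^2/8})$. Let $g_a$ be the lowest level belonging to a pair in $\mathcal E$, and let $g_b=g_a+\Delta$. Every other level is at least $(1+c)\Delta$ from $g_a$.

Differentiate (3.8) in $u_a$ at $u=0$, with $\tau=\mathrm{id}$. The first and second derivatives of $J_{ij}$ in $(q,u)$ are $O(\Delta^Ce^{-\Delta^2/8})$, since differentiation multiplies the dominating integrand by a polynomial in $\Delta$ and $|z|$.

The bound $F_i\le Ce^{z/2}$ gives $E\delta_{-1}\le Ce^{-\Delta^2/8}$. Together with (2.2) and the Cauchy–Schwarz inequality, this gives

$$E|q_0-A_{X_{-1}\cdot}|+E|\nabla q_0|\le C\Delta e^{-\Delta^2/16}.$$

With negligible error we may therefore freeze $q_0$ at row $X_{-1}$ of $A$.

Put $\phi_i=\phi(y-g_i)$ and $f_r=\sum_iA_{ri}\phi_i$. Since $\partial F_i/\partial\theta_a=F_i(1_{i=a}-F_a)(y-g_a)$ and $\int\phi_a\,(y-g_a)\,dy=0$, we find that $G_a$ equals

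$$\sum_rp_r\sum_{i\ne a}\int\frac{A_{ra}A_{ri}\phi_a\phi_i}{f_r}\,(y-g_a)\big[(y-g_a)^2-(y-g_i)^2\big]\,dy$$

up to a negligible term. The fraction is at most

$$\sqrt{\phi_a\phi_i}=e^{-(g_a-g_i)^2/8}\,\phi\big(y-\tfrac12(g_a+g_i)\big).$$

So only $i=b$ and $|y-\frac12(g_a+g_b)|\le\Delta/4$ matter. There the other components of $f_r$ have relative size $O(e^{-c\Delta^2})$. Substituting $z=\Delta(y-\frac12(g_a+g_b))$ yields

$$\frac{G_a}{\phi(\Delta/2)}=\int K(z)\Big(z+\frac{2z^2}{\Delta^2}\Big)e^{-z^2/2\Delta^2}dz+O(e^{-c\Delta^2}), \tag{4.2}$$

where

$$K(z)=\sum_r\frac{p_rA_{ra}A_{rb}}{A_{ra}e^{-z/2}+A_{rb}e^{z/2}}.$$

Let $\gamma_n=\int z^nK(z)\,dz$. By Taylor's theorem, (4.2) has the asymptotic expansion

$$\gamma_1+\sum_{n\ge1}\frac{(-1/2)^n}{n!}\,(\gamma_{2n+1}-4n\gamma_{2n})\,\Delta^{-2n}. \tag{4.3}$$

Now $K(z)\sim p_ae^{-z/2}$ as $z\to\infty$, and $K(z)\sim p_be^{z/2}$ as $z\to-\infty$. Therefore $\gamma_n=2^{n+1}n!\,[p_a+(-1)^np_b+o(1)]$, and

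$$\frac{\gamma_{2n+1}}{4n\gamma_{2n}}\to\frac{p_a-p_b}{p_a+p_b}\ne1 .$$

Some coefficient of (4.3) is thus nonzero. The first such coefficient shows that $G_a\ne0$ for all large $\kappa$.

*An exceptional noise level.* Take independent states with $p=(\frac14,\frac12,\frac14)$ and $\bar g=(-1,0,1)$. By symmetry, $G=(G_1,0,-G_1)$. By (4.1), $G_1>0$ for small $\kappa$. Here $K$ is symmetric about $-\log2$, so $\gamma_1<0$ and $G_1<0$ for large $\kappa$. Hence $G$ vanishes somewhere in between. ∎

### B. On-Line Recursions and the Corrected Index

We consider the exact-gradient RPE recursion, with the diagonal stochastic approximation gain suggested in [1]. Regard $\ell_\alpha$ as a function of $(q,\theta,y)$. For $k>n_0$, evaluate all functions at $(q_k,\hat\theta_{k-1},y_k)$ and set

$$\begin{aligned}
q_{k+1}&=A'F, & S_{k+1}&=A'(\partial_qF\,S_k+\partial_\theta F),\\
h_k&=\nabla_\theta\ell_\alpha+S_k'\nabla_q\ell_\alpha,\quad & \hat\theta_k&=\hat\theta_{k-1}-\frac1{2k}\operatorname{diag}(p)^{-1}h_k .
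\end{aligned} \tag{4.4}$$

Start from $q_{n_0+1}=p$ and $S_{n_0+1}=0$. The integer $n_0$ sets the initial gain.

*Theorem 4:*

1. If $\alpha\ne2$ and $\sigma\notin\Sigma$, then $P(\hat\theta_k\to g)=0$ for every $n_0$ and every initial estimate.
2. For every $\sigma$, the global minimizers of $V_2$ are exactly the labelings $g^\tau$ with $\tau$ preserving $A$.
3. For $\alpha=2$ and every $\sigma$, there is a neighborhood of $g$ such that $P(\hat\theta_k\to g)\to1$ as $n_0\to\infty$, uniformly over initial estimates in that neighborhood.

*Proof:* We use a pathwise form of the ODE method [16]. Let $H_k(\theta)$ be the gradient of $\ell_\alpha$ along the stationary filter, and let $Y_k=1+|y_k|$. Let $\mathcal B$ be a small ball about $g$ in the norm $\|\theta\|^2=\sum_ip_i\theta_i^2$.

*Block estimate.* The vector $h_k$ is the derivative at $\zeta=0$ of $\ell_\alpha-y_k^2$, computed with the level sequence $(\hat\theta_j+\zeta)_j$. While the estimates remain in $\mathcal B$, Lemma 2 shows that this function is holomorphic in the level sequence and bounded by $CY_k$. Cauchy's estimates give $|h_k|\le CY_k$ and, for $\theta\in\mathcal B$ and $n_0\le n<k$,

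$$|h_k-H_k(\theta)|\le CY_k\Big(\rho^{k-n}+\max_{n\le j<k}|\hat\theta_j-\theta|\Big). \tag{4.5}$$

Suppose instead that the estimates stay in $\mathcal B$ only from some later time. The sensitivity $S$ present at that time is forgotten geometrically, so the same bounds hold thereafter with a finite random $C$.

Fix a small rational $\beta>0$ and put $n'=\lceil e^\beta n\rceil$. The ergodic theorem gives, almost surely, $Y_k/k\to0$ and

$$\sum_{k=n+1}^{n'}\frac{Y_k}k\to\beta EY_0,\qquad\sum_{k=n+1}^{n'}\frac{H_k(\theta)}k\to\beta\nabla V_\alpha(\theta).$$

The last limit is uniform on $\mathcal B$, since $H_k$ has Lipschitz constant $CY_k$. Until it leaves $\mathcal B$, the estimate thus moves by at most $C\beta+o(1)$ within a block. If it remains in $\mathcal B$, (4.5) gives

$$\hat\theta_{n'}=\hat\theta_n-\tfrac\beta2\operatorname{diag}(p)^{-1}\nabla V_\alpha(\hat\theta_n)+O(\beta^2)+o(1). \tag{4.6}$$

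For runs started in $\mathcal B$, the $o(1)$ terms are uniform in the starting point and in $n_0\le n$.

*Part 1.* On the event $\hat\theta_k\to g$, (4.6) gives $|\nabla V_\alpha(g)|\le C\beta$ for every small rational $\beta$. This contradicts Theorem 3.

*Part 2.* By (2.4), $\theta$ minimizes $V_2$ exactly when $m_0(\theta)=m_0(g)$ a.s. Given the past, $y_0$ has a positive density. The densities $f_\theta$ and $f_g$ therefore have the same logarithmic derivative, so they coincide.

Distinct Gaussian translates are linearly independent. Hence $\theta=g^\tau$ for some $\tau$, and after renumbering the two predictors agree. By stationarity the predictors and filters agree at all times, so $(B-A)'\hat X_0=0$ a.s. Varying $y_0$ and using linear independence again gives $B=A$. The converse is immediate.

*Part 3.* By (2.4), the Hessian of $V_2$ at $g$ is $2E[\nabla m_0\nabla m_0']$. If $\omega$ lies in its kernel, then $\partial_\omega\log f_\theta(y)$ at $\theta=g$ is a.s. a constant $c_0$ in $y$. This means

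$$\sum_i\big[\partial_\omega q_0^i-c_0q_0^i+q_0^i\omega_i(y-g_i)\big]\phi(y-g_i)=0\quad\text{for all }y.$$

The functions $\phi(y-g_i)$ and $y\phi(y-g_i)$ are linearly independent, so $\omega=0$. The Hessian is thus positive definite. For small $\mathcal B$ and $\beta$, (4.6) gives

$$\|\hat\theta_{n'}-g\|\le(1-c\beta)\|\hat\theta_n-g\|+C\beta^2+o(1). \tag{4.7}$$

Let $\mathcal B$ have radius $2r$, and fix $\beta$ with $C\beta<\min(1,c)\,r/2$. Suppose $n_0$ exceeds the a.s. finite time after which the $o(1)$ terms are below $\min(1,c\beta)\,r/2$. By induction, a run started within $r$ of $g$ is within $r$ at the end of each block and never leaves $\mathcal B$.

For such a run, (4.7) holds for every small rational $\beta$. It gives $\limsup\|\hat\theta_k-g\|=O(\beta)$, and so $\hat\theta_k\to g$. ∎

*Remarks:*

1. The corrected index is
$$\ell_2=2\sum_i\hat X_k^i(y_k-\theta_i)^2-(y_k-\theta'\hat X_k)^2 .$$
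It combines the two least squares forms of [1]. It uses the same filter sensitivities as $\ell_1$, at an extra cost of $O(N)$ operations per sample.
2. Part 1 does not apply to the a posteriori extended least squares recursion of [1, Sec. III-C], which omits the derivative of the filter. Its mean update $E[\hat X_k^i(y_k-\theta_i)]$ vanishes at $g$. For $\sigma\notin\Sigma$, that recursion and the RPE scheme therefore have different equilibria, so the second cannot be used to justify the first.

## V. CONCLUSIONS

For distinct levels in known Gaussian noise, with a known positive transition matrix, the a posteriori weighted index equals a constant plus the filter's actual error minus its mean reported variance. For slow chains, a wrong labeling can raise the reported variance while leaving the actual error unchanged to first order, and the index then prefers it. A similar failure can persist as the noise vanishes. Even locally, the true levels are stationary at only finitely many noise variances.

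Giving the posterior variance weight two removes these defects, and no other weight does so for every model. Our statements about minimizers concern the expected index. We have not studied the record length needed to distinguish labelings, or the statistical efficiency of the corrected scheme.
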